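# Optimizing the patient-level FROC curve: a sharp one-patient guarantee for independent and regularly dependent candidates

Claude

*Autonomous unpublished manuscript*

**Abstract** Rosset et al. (2010) proposed a score for ordering suspicious locations in medical images. They stated that, for independent labels, it maximizes the expected full and partial areas under the patient-level FROC curve. We show that both statements are false for the measures as defined, and replace them by a sharp guarantee for the whole curve. We assume known probabilities and independent patients. Within a patient we allow dependence that satisfies a regularity condition, which covers independent labels and random-intercept models. One explicit ordering then finds, in expectation, at most one patient fewer than the best ordering, at every false alarm budget simultaneously. A corrected score has expected sensitivity within $1/\mu+O(\mu^{-5/4})$ of the optimum at every budget, where $\mu$ is the expected number of malignant patients. No single ordering can improve either leading constant in the worst case. Exact optimization for a given window is NP-hard, even for independent labels.

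**Keywords** FROC curve · Model evaluation · Post-processing · Dependent labels

## 1 Introduction

In computer-aided detection, a model ranks suspicious locations, called *candidates*, and a radiologist reads the list from the top. A malignant patient counts as found once one of her malignant candidates is read. Every benign candidate read is a false alarm. The free-response operating characteristic (FROC) curve records the trade-off.

Suppose the candidates of a patient are independent, with malignancy probabilities $p_1\ge p_2\ge\cdots$. Rosset et al. (2010) give the $k$th of them the score

$$y_k=\frac{p_k\prod_{i<k}(1-p_i)}{1-p_k}.$$

Their Theorem 1 states that sorting by $y$ maximizes the expected area under the curve (AUFROC). Their Theorem 2 states the same for the area between 0.2 and 0.3 false alarms per image (fFROC). Section 2 gives counterexamples to both. What survives is their Theorem 1 with the random number of malignant patients removed from the denominator. We go beyond that result in three ways.

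**The whole curve** One ordering is within one expected patient of the optimum at every false alarm budget, and hence on average over every window. The constant 1 is optimal, and exact optimization for a given window is NP-hard.

**The true denominator** Let $\mu$ be the expected number of malignant patients. For independent candidates we replace $y_k$ by

$$z_k=\frac{p_k\prod_{i<k}(1-p_i)}{1-p_k+(e^{1/\mu}-1)\prod_i(1-p_i)},\tag{1}$$

where the last product runs over all candidates of the patient. This score loses at most $(1+o(1))/\mu$ in expected sensitivity at every budget as $\mu\to\infty$. The constant is again optimal.

**Dependent candidates** Rosset et al. point out that a patient's candidates are dependent in practice. Both guarantees extend to independent patients whose labels are *regular* in the sense of Sect. 3.1. Without any condition, the loss can be linear in the number of patients.

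### 1.1 Earlier work

For the full area with a fixed denominator, sorting by $y$ is the ratio rule of Smith (1956). Grouping a chain of jobs by a concave majorant is also classical (Horn 1972; Sidney 1975). Theorem 1(b) below is a reduction to that theory.

A false alarm budget turns the task into a stochastic knapsack problem (Dean et al. 2008). For independent items, Balseiro and Brown (2019) bound the additive gap of the ratio rule by charging each reward to the realized size of the item. We use the same device. Here, however, a candidate's reward depends on the labels of other candidates, and their scores can be arbitrarily large. The main new step is to show that the total score lost at the end of the budget is nevertheless at most 1.

Liu et al. (2026) prove that merging chains of cascade scores is exactly optimal when the discount depends only on position in the list. In FROC the discount depends on the random number of earlier false alarms, and exact optimality fails. The ideal FROC observers of Khurd et al. (2010) concern a fixed *expected* false alarm rate, whereas we study the curve realized on one list. Our hardness proof encodes a half-product, a type of quadratic function whose minimization is NP-hard (Badics and Boros 1998).

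## 2 The ranking task: definitions and two counterexamples

### 2.1 FROC definitions

There are $N$ candidates, partitioned among patients. Candidate $j$ has label $V_j=1$ if malignant and $V_j=0$ if benign. Throughout, the label vectors of different patients are independent, and $q_j=P(V_j=0)>0$. Let $Q_g$ be the probability that patient $g$ has no malignant candidate. Let $M$ be the number of malignant patients, and assume $\mu=EM>0$.

An ordering $\pi$ is chosen before the labels are seen. Let $S_j$ be the number of benign candidates preceding $j$. For an integer $b\ge1$, let $D_\pi(b)$ be the number of patients who have a malignant candidate $j$ with $S_j<b$. With $0/0=0$, put

$$T_\pi(b)=E\,D_\pi(b),\qquad F_\pi(b)=E\,\frac{D_\pi(b)}{M}.$$

The height of the FROC curve between $b-1$ and $b$ false alarms is $D_\pi(b)/M$. If there are fewer than $b$ benign candidates, then $D_\pi(b)=M$ for every $\pi$. So, up to a term independent of $\pi$, the expected area over a window is

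$$\sum_b\alpha_bF_\pi(b),\tag{2}$$

where $\alpha_b$ is the length of the part of the window between $b-1$ and $b$ false alarms. Both AUFROC and fFROC have this form. As in Rosset et al., each patient has four images.

### 2.2 The score $y$ is not exactly optimal

**Example 1 (AUFROC)** One patient has independent candidates $a_1,a_2$, each malignant with probability $1/2$. Another has one candidate $u$, with probability $3/8$. The score $y$ gives the ordering $a_1,u,a_2$.

Exchange the last two candidates, and measure area in units of one false alarm. We gain 1 when $a_2$ is the only malignant candidate, which has probability $5/32$. We lose $1/M$ when $u$ is malignant and $a_2$ is benign, for an expected loss of $\frac3{16}\cdot\frac34=\frac9{64}$. Nothing changes otherwise. The exchange gains $1/64$.

The published argument fails because its Corollary 2 takes $1/M$ outside the expectation. Score (1) gives the better ordering in this example.

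**Example 2 (fFROC)** Now let the first patient have four independent candidates with probability $1/2$, and let $u$ have probability $1/10$. The score $y$ gives $a_1,a_2,a_3,a_4,u$. With eight images, the window runs from 1.6 to 2.4 false alarms, so only $b=2,3$ matter.

Candidate $a_4$ can be its patient's first malignant candidate only after three false alarms. Moving $u$ ahead of it therefore never decreases $D(2)$ or $D(3)$. The move increases $D(2)$ when $(a_1,a_2,a_3,a_4,u)$ have labels $(1,1,0,0,1)$. So the fFROC statement fails with or without the denominator.

## 3 Optimizing the whole curve

### 3.1 Dependence within a patient

For a set $A$ of candidates of one patient, let $f(A)$ be the probability that $A$ contains a malignant candidate. Let $B(A)$ be the number of benign candidates in $A$. Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and write $\le_{st}$ for the usual stochastic order.

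**Definition** A patient is *regular* if her candidates can be numbered so that for every set $A$ there is a $k\le|A|$ with

$$f([k])\ge f(A)\qquad\text{and}\qquad B([k])\le_{st}B(A).$$

We fix such a numbering for each regular patient.

It suffices that each $[k]$ contain stochastically at least as many malignant candidates as any other set of size $k$. This holds in the following cases.

- The labels are independent given a latent variable $Z$, and $p_1(Z)\ge p_2(Z)\ge\cdots$ almost surely. To see this, couple the labels given $Z$. This case includes independent labels and the model $\operatorname{logit}p_j(Z)=\beta_j+Z$.
- The labels are exchangeable.
- At most one candidate can be malignant.
- There are two candidates, with any joint law.

Regularity is also preserved when exact duplicates of candidates are added and numbered last. Indeed, replacing $A$ by the set of originals it represents preserves $f$ and increases neither $|A|$ nor $B$.

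### 3.2 The post-processing rule and its guarantees

Put $w_k=f([k])-f([k-1])$, the probability that $k$ is the first malignant candidate in the patient's numbering.

**Algorithm 1 (post-processing)** Input: a gain $v_j\ge0$ and a cost $c_j>0$ for each candidate.

1. For each patient, form the least concave majorant of the points $(\sum_{i\le k}c_i,\sum_{i\le k}v_i)$, $k=0,1,\dots$.
2. Let $z_k$ be its slope between points $k-1$ and $k$.
3. Cut the patient's sequence after each $k$ whose point lies on the majorant. Call the pieces *blocks*. The score $z$ is constant on each block.
4. List the blocks by nonincreasing $z$, keeping each block contiguous and each patient's candidates in their numbered order. Other ties are broken arbitrarily.

The running time is $O(N\log N)$. Let $\sigma_\lambda$ be the output for $v_j=w_j$ and $c_j=q_j+\lambda Q_g$, where $g$ is the patient of $j$.

For independent candidates, $v_k/c_k$ is already nonincreasing, so all blocks are singletons. Then $\sigma_0$ sorts by $y$, and $\lambda=e^{1/\mu}-1$ gives score (1).

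Our main results are the following two theorems.

**Theorem 1** *Suppose all patients are regular.*

*(a) For every ordering $\pi$ and every $b\ge1$,*
$$T_{\sigma_0}(b)\ge T_\pi(b)-1.$$

*(b) The ordering $\sigma_0$ exactly maximizes $\sum_{b=1}^NT_\pi(b)$.*

*(c) Let $\sigma$ be computed with the correct numberings but with inexact inputs satisfying $w_j/\kappa_1\le v_j\le w_j$ and $q_j\le c_j\le\kappa_2q_j$, where $\kappa_1,\kappa_2\ge1$. Then, for all $\pi$ and $b$,*
$$T_\sigma(b)\ge \frac{T_\pi(b)}{\kappa_1\kappa_2}-1.$$

**Theorem 2** *Suppose all patients are regular, and let $\sigma=\sigma_\lambda$ with $\lambda=e^{1/\mu}-1$. There is an absolute constant $C$ such that, for every ordering $\pi$ and every $b\ge1$,*
$$F_\pi(b)-F_\sigma(b)\le\min\left\{\frac{2.3}{\mu},\ \frac1\mu+\frac{C}{\mu^{5/4}}\right\}.$$

The competitor $\pi$ may depend on $b$, while our ordering does not. Neither bound involves the number of candidates per patient. By (2), the loss in expected area over any window is at most its width times the bound in Theorem 2. For example, if $\mu=118$, the loss in fFROC is below $0.002$.

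Theorem 1(b) extends the valid form of the earlier AUFROC theorem to dependent labels. Multiplying all gains, or all costs, by a common constant does not affect the ordering. Hence part (c) also covers two-sided relative errors in the estimates of $w_j$ and $q_j$.

### 3.3 Limits of post-processing

**Theorem 3** *For every $\varepsilon>0$ there are instances with independent labels, at most two candidates per patient and arbitrarily large $\mu$, with the following property. For every ordering $\pi$ there are a budget $b$ and an ordering $\pi'$ such that*
$$T_{\pi'}(b)\ge T_\pi(b)+1-\varepsilon,\qquad F_{\pi'}(b)\ge F_\pi(b)+\frac{1-\varepsilon}{\mu}.$$

**Theorem 4** *Finding an ordering that maximizes $F_\pi(2)$ is NP-hard, even for independent labels with rational probabilities and at most two candidates per patient. The same holds for $T_\pi(2)$.*

Thus, among orderings that must serve all budgets, the leading constants in Theorems 1(a) and 2 are optimal. Unless P = NP, no efficiently computable score is exactly optimal for every given window, even if the score may depend on that window.

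Regularity cannot simply be dropped either. Proposition 1 gives $n$ identical patients, with three candidates each, on which every ordering loses at least $n/20-o(n)$ patients at some budget. All proofs are in the Appendix.

## 4 Conclusion

For independent, regular patients, one sorted list is within one expected patient of the optimum along the entire FROC curve, and no single list can guarantee a smaller gap. Score (1) and its block version give the corresponding asymptotically sharp guarantee for sensitivity.

Two questions remain open. Our hardness result concerns the window between one and two false alarms, and it does not settle the complexity of maximizing the full normalized area. We also do not know whether a polynomial-time method designed for one prescribed window can guarantee a gap below one patient.

## Appendix: proof of Theorems 1–4

Notation, for a given ordering $\pi$:

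- $k_j$ is the position of $j$ among the candidates of its own patient.
- $R_j$ is the number of benign candidates of other patients that precede $j$. It is independent of the labels of $j$'s patient, and $S_j\le R_j+k_j-1$.
- $w_j^\pi$ is the probability that $j$ is its patient's first malignant candidate in $\pi$.
- $\pi$ is *consistent* if it respects every patient's numbering. In that case $w_j^\pi=w_j$.
- Given scores $z_j$, put $U_\pi(b)=\sum_jz_j\mathbf 1\{V_j=0,\ S_j<b\}$. This is the total score of the first $b$ benign candidates, or of all of them if there are fewer.

For every outcome of the labels, sorting by nonincreasing $z$ maximizes $U_\pi(b)$.

**Lemma 1** *For arbitrary laws within patients and every $\pi$,*
$$T_\pi(b)=\sum_jw_j^\pi\,P(R_j+k_j\le b).$$

*Proof* The event that $j$ is its patient's first malignant candidate is independent of $R_j$. On this event $S_j=R_j+k_j-1$. □

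**Lemma 2** *If all patients are regular, then for every $\pi$ there is a consistent $\pi'$ with $T_{\pi'}(b)\ge T_\pi(b)$ for all $b$.*

*Proof* We modify one patient $g$ at a time. Let $A_l$ be the set of her first $l$ candidates in $\pi$. Let $k(l)$ be the least $k$ with $f([k])\ge f(A_l)$. Then $k(0)=0$ and $k(l)$ is nondecreasing. Regularity gives $k(l)\le l$ and $B([k(l)])\le_{st}B(A_l)$.

Replace her $l$th candidate in the list by the possibly empty string $k(l-1)+1,\dots,k(l)$. Append her unused candidates, in order, at the end of the list.

Consider a candidate $j$ of another patient. Its $k_j$ and $w_j^\pi$ are unchanged. Its $R_j$ decreases stochastically, since one independent summand $B(A_l)$ is replaced by $B([k(l)])$. So its term in Lemma 1 does not decrease.

For $g$ herself, let $h_l=P(R_j+l\le b)$, where $j$ is her $l$th candidate in $\pi$. This sequence is nonnegative and nonincreasing. Every candidate in the $l$th string has number at most $l$. Her new contribution is therefore at least

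$$\sum_l\big(f([k(l)])-f([k(l-1)])\big)h_l\ \ge\ \sum_l\big(f(A_l)-f(A_{l-1})\big)h_l,$$

where the inequality is summation by parts. The right side is her old contribution. □

**Lemma 3** *For a regular patient, $(k-1)w_k\le q_k$.*

*Proof* For $i<k$, regularity gives $f([k]\setminus\{i\})\le f([k-1])$. So the probability that $i$ is the only malignant candidate in $[k]$ is

$$f([k])-f([k]\setminus\{i\})\ge w_k.$$

These $k-1$ events are disjoint, and each implies $V_k=0$. □

*Proof (of Theorem 1)* Part (a) is the case $\kappa_1=\kappa_2=1$ of part (c), so we begin with (c). Within each patient the scores are nonnegative and nonincreasing, and

$$\sum_{i\le k}v_i\le\sum_{i\le k}z_ic_i,\quad\text{with equality when $k$ ends a block.}\tag{3}$$

If $e$ ends a block, applying (3) at $e$ and at $e-1$ gives $z_ec_e\le v_e$. By Lemma 3,

$$(e-1)z_e\le(e-1)w_e/q_e\le1.\tag{4}$$

*Upper bound for a competitor.* By Lemma 2 we may assume that $\pi$ is consistent. The numbers $h_j=P(R_j+k_j\le b)$ are nonincreasing within each patient. Lemma 1, (3) and summation by parts give

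$$T_\pi(b)\le\kappa_1\sum_jv_jh_j\le\kappa_1\sum_jz_jc_jh_j\le\kappa_1\kappa_2\sum_jz_jq_jh_j.$$

By independence, $q_jh_j=P(V_j=0,\ R_j+k_j\le b)\le P(V_j=0,\ S_j<b)$. Hence

$$T_\pi(b)\le\kappa_1\kappa_2\,EU_\pi(b)\le\kappa_1\kappa_2\,EU_\sigma(b).\tag{5}$$

*Lower bound for $\sigma$.* Now let $R_j$ and $S_j$ refer to $\sigma$. Let $e_j$ be the number, within its patient, of the last candidate in $j$'s block. Both $R_j$ and $e_j$ are constant on a block. By Lemma 1 and the equality case of (3),

$$T_\sigma(b)\ge\sum_jv_jP(R_j+e_j\le b)=\sum_jz_jc_jP(R_j+e_j\le b)\ge E\sum_jz_j\mathbf 1\{V_j=0,\ R_j+e_j\le b\}.$$

Call $j$ *late* if $V_j=0$, $S_j<b$ and $R_j+e_j>b$. The last random sum equals $U_\sigma(b)$ minus the total score of the late candidates.

Fix an outcome that has late candidates, and let $j$ be the first of them. All late candidates are among the first $b$ benign ones, so their number is at most

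$$b-S_j\le b-R_j\le e_j-1.$$

Each has score at most $z_j$, because $\sigma$ is sorted. By (4), their total score is at most $(e_j-1)z_j\le1$. Thus $T_\sigma(b)\ge EU_\sigma(b)-1$, and (5) proves (c).

*Part (b).* Take $v=w$ and $c=q$. Again we may assume that $\pi$ is consistent. Let $C_j$ be the sum of $q_i$ over $j$ and all its predecessors in $\pi$. Lemma 1 gives

$$\sum_{b=1}^NT_\pi(b)=\sum_jw_j(N+1-k_j-ER_j)=\text{constant}-\sum_jw_jC_j.$$

Let $\delta_j\ge0$ be the right side minus the left side of (3) at $j$. Let $j^+$ be the next candidate of the same patient. Summation by parts gives

$$\sum_jw_jC_j=\sum_jz_jq_jC_j+\sum_{j:\,\delta_j>0}\delta_j(C_{j^+}-C_j).$$

In the first sum, each pair $i\ne j$ contributes $q_iq_j$ times the score of the later candidate, and the remaining terms do not depend on $\pi$. So $\sigma_0$ minimizes it. In the second sum, $C_{j^+}-C_j\ge q_{j^+}$. Equality holds for $\sigma_0$, because $\delta_j>0$ puts $j$ and $j^+$ in the same block. So $\sigma_0$ minimizes both sums. □

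To handle the denominator, we approximate $1/M$ by a positive combination of exponentials in $M$. Each exponential defines a new instance to which Theorem 1 applies.

Since $M$ is a sum of independent indicators,

$$\operatorname{Var}M\le\mu,\qquad Ee^{u(M-\mu)}\le\exp\big(\mu(e^u-1-u)\big)\quad(u\in\mathbb R).\tag{6}$$

**Lemma 4** *In the setting of Theorem 2, put $\Delta=D_\pi(b)-D_\sigma(b)$ and $x=M/\mu-1$. For every $r\ge0$,*
$$E[\Delta e^{-rx}]\le(1+|r-1|)\,e^{r^2/(2\mu)}.$$

*Proof* Let $s=r/\mu$, and let $P_s$ have density $e^{-sM}/Ee^{-sM}$ with respect to $P$. Patients remain independent under $P_s$. Patient $g$ follows her original law with probability

$$\rho_g=\frac1{1+(e^s-1)Q_g},$$

and is otherwise entirely benign. This multiplies $f$ by $\rho_g$ and mixes the law of $B(A)$ with the constant $|A|$. She therefore remains regular, with the same numbering. Her new parameters are

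$$w_j^s=\rho_gw_j,\qquad q_j^s=\rho_g\big(q_j+(e^s-1)Q_g\big).$$

Multiplying both inputs of one patient by $\rho_g$ changes neither her scores nor her blocks. So $\sigma$ is also the output for $v_j=w_j^s$ and $c_j=\rho_g(q_j+\lambda Q_g)$. Since $0\le Q_g\le q_j$, the ratio $c_j/q_j^s$ lies between $1$ and $(1+\lambda)e^{-s}=e^{1/\mu-s}$.

After a common rescaling of the costs, Theorem 1(c) applies under $P_s$ with $\kappa_1=1$ and $\kappa_2=e^{|r-1|/\mu}$. As $E_sD_\pi(b)\le E_sM\le\mu$, we get

$$E_s\Delta\le1+(1-1/\kappa_2)\mu\le1+|r-1|.$$

Finally, $E[\Delta e^{-rx}]=E_s\Delta\cdot Ee^{-rx}$, and (6) gives $Ee^{-rx}\le e^{r^2/(2\mu)}$. □

*Proof (of Theorem 2)* We have $|\Delta|\le M$ and $1+x=M/\mu$. So, for any function $\psi$,

$$F_\pi(b)-F_\sigma(b)\le\frac1\mu E[\Delta\psi(x)]+E\big|1-(1+x)\psi(x)\big|.\tag{7}$$

First take $\psi(x)=e^{-x}$. For $x\ge-1$ we have $0\le1-(1+x)e^{-x}\le x^2$. By Lemma 4 and (6), the right side of (7) is at most $(e^{1/(2\mu)}+1)/\mu$. This is below $2.3/\mu$ when $\mu\ge2$. For $\mu<2$ the bound $2.3/\mu$ is trivial.

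For the second bound, we may assume $\mu\ge256$ by enlarging $C$. Put $\tau=\mu^{1/4}$ and

$$\psi(x)=\frac1\tau+\frac{\tau-2}{\tau-1}e^{-x}+\frac{1}{\tau(\tau-1)}e^{-\tau x}.$$

The coefficients are positive. Lemma 4 with $r=0,1,\tau$ gives

$$E[\Delta\psi(x)]\le\Big(1+\frac2\tau\Big)e^{\tau^2/(2\mu)}=1+O(\mu^{-1/4}).$$

Also $\psi(0)=1$, $\psi'(0)=-1$, $\psi''(0)=2$ and $|\psi'''(x)|\le(\tau+2)e^{\tau|x|}$. Since $(1+x)(1-x+x^2)=1+x^3$, Taylor's theorem yields

$$|1-(1+x)\psi(x)|\le|x|^3+(1+|x|)\frac{\tau+2}6|x|^3e^{\tau|x|}\le\tau|x|^3e^{2\tau|x|}.$$

Put $\xi=\sqrt\mu\,x$. Then $2\tau|x|\le|\xi|/2$, and (6) gives $Ee^{|\xi|}\le2e$. The last term of (7) is therefore at most

$$\tau\mu^{-3/2}E\big[|\xi|^3e^{|\xi|/2}\big]=O(\mu^{-5/4}).\qquad\square$$

*Proof (of Theorem 3)* Let $\ell$ be an integer tending to infinity, and put

$$L=\ell^3,\quad \nu=\ell^7,\quad m=2\ell^2,\quad q=\ell^{-4},\quad p=1-q.$$

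Take $\nu$ patients with two candidates each, called *first* and *second*, each malignant with probability $p$. Add $m$ patients with a *single* candidate, malignant with probability $p/(1+p)$. All labels are independent.

Use the scores $z=y$. They equal $p/q$ for first candidates and $p$ for all others. Let $U^*(b)$ be the value of $U_\pi(b)$ for a sorted ordering. Let $I$ be the set of integers in $[1.2L,1.8L]$.

For consistent $\pi$, Lemma 1 gives $T_\pi(b)=\sum_jz_jP(V_j=0,\ R_j+k_j\le b)$. Comparing this with the definition of $U_\pi$, we obtain

$$T_\pi(b)=EU_\pi(b)-p\,P(\mathcal E_\pi(b)).\tag{8}$$

Here $\mathcal E_\pi(b)$ is the event that the $b$th benign candidate is a second candidate whose partner is malignant.

*A good ordering for each budget.* For $b\in I$, let $\pi_b$ list all first candidates, then $\lfloor(b-L-\ell^2/2)/q\rfloor$ second candidates, then all singles, and then the rest. This ordering is consistent and sorted.

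The benign counts just before and just after the singles have means $b-\ell^2/2+O(1)$ and $b+\ell^2/2+O(1)$. Their variances are $O(\ell^3)$. By Chebyshev's inequality, the $b$th benign candidate is a single with probability $1-O(1/\ell)$. So (8) gives, uniformly in $b\in I$,

$$T_{\pi_b}(b)\ge EU^*(b)-o(1).\tag{9}$$

*No ordering is good for all budgets.* Let $X$ be the number of benign first candidates. It has mean $L$, and $P(X>1.1L)=e^{-\Omega(L)}$. With probability $1-o(1)$, the following all hold:

- $X\le1.1L$;
- at least $1.8L$ candidates are benign;
- no patient has two benign candidates (the failure probability is at most $\nu q^2=1/\ell$).

Fix such an outcome and a consistent $\pi$. For $b\in I$, consider the $b$th benign candidate. It is a single for at most $m$ values of $b$. If it is a second candidate, then $\mathcal E_\pi(b)$ holds. If it is a first candidate, then $U_\pi(b-1)$ omits it, while $U^*(b-1)$ includes all $X$ benign first candidates. In that case $U^*(b-1)-U_\pi(b-1)\ge p/q-p\ge p$. It follows that

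$$\sum_{b\in I}\big(U^*(b)-U_\pi(b)+p\,\mathbf 1_{\mathcal E_\pi(b)}\big)\ge p\,(|I|-m-1).$$

The left side is nonnegative for every outcome, and $m=o(|I|)$. Take expectations and use (8) and (9). For some $b\in I$,

$$T_{\pi_b}(b)-T_\pi(b)\ge1-o(1),\tag{10}$$

with an error term independent of $\pi$. By Lemma 2, this conclusion holds for every ordering $\pi$.

*Sensitivity.* Always $M\le\nu+m$. When $X\le1.1L$, we have $M\ge\nu-1.1L$, and $\pi_b$ misses at most $X+m$ patients. In particular, $\mu-T_{\pi_b}(b)=O(L)$. Comparing the expected fractions of missed patients gives

$$F_{\pi_b}(b)-F_\pi(b)\ge\frac{\mu-T_\pi(b)}{\nu+m}-\frac{\mu-T_{\pi_b}(b)}{\nu-1.1L}-e^{-\Omega(L)}\ge\frac{T_{\pi_b}(b)-T_\pi(b)}{\nu+m}-O\Big(\frac{L^2}{\nu^2}\Big).$$

Since $L^2/\nu=1/\ell$ and $\mu=(1+o(1))\nu$, (10) completes the proof. □

*Proof (of Theorem 4)* With independent labels, sorting each patient's candidates by decreasing malignancy probability, within the positions they occupy, cannot decrease $T$ or $F$. Indeed, correcting an inversion moves probability from the label pattern $(0,1)$ to $(1,0)$ at the two positions. This preserves $M$ and cannot decrease $D$. So an optimal ordering can be made consistent in polynomial time.

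We reduce from the NP-complete problem PARTITION. Given positive integers $d_1,\dots,d_n$ with $n\ge2$ and sum $2t$, it asks whether some subset sums to $t$. Put $a_g=d_g(t-d_g/2)>0$.

Patient $g\le n$ has a first candidate that is benign with probability $\theta a_g\eta^3$, and a second that is benign with probability $d_g\eta^2$. One further patient has a single candidate $u$, benign with probability $\eta$. The small number $\eta$ is fixed below.

- For the objective $T$, take $\theta=1$ and $\Lambda(\pi)=E[M-D_\pi(2)]$.
- For the objective $F$, take $\theta=n/(n+1)$ and $\Lambda(\pi)=(n+1)E[(M-D_\pi(2))/M]$.

In either case we must minimize $\Lambda$.

For consistent $\pi$, let $J$ be the set of patients whose second candidate precedes $u$. Two types of outcome force a missed patient:

- The only benign candidates are $u$ and the first candidate of some $g\notin J$. Then $g$ is missed and $M=n$.
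- The only benign candidates are the second candidates of two patients in $J$. Then the patient of $u$ is missed and $M=n+1$.

Hence $\Lambda(\pi)\ge\eta^4H(J)-O^*(\eta^5)$, where $O^*$ hides a fixed polynomial in $t$, and

$$H(J)=\sum_{g\notin J}a_g+\sum_{\substack{g<h\\ g,h\in J}}d_gd_h=\sum_ga_g-\frac{t^2}2+\frac12\Big(\sum_{g\in J}d_g-t\Big)^2.$$

Conversely, given $J$, list all first candidates, then the second candidates of $J$, then $u$, and then the rest. Outcomes with at least three benign candidates have total probability $O^*(\eta^5)$. So do outcomes with two benign candidates, one a first candidate and the other different from $u$. Among the remaining outcomes, only the two types above cause a miss, and each causes exactly one. So this ordering has $\Lambda\le\eta^4H(J)+O^*(\eta^5)$.

Choose $1/\eta$ to be a sufficiently large fixed polynomial in $t$, so that both errors are below $\eta^4/8$. The instance then has polynomial bit length. Distinct values of $H$ differ by at least $1/2$. The set $J$ of an optimal consistent ordering therefore minimizes $H$, and this decides PARTITION. □

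**Proposition 1** *Take $n$ independent patients, with $n$ a multiple of 5, each having three candidates. Let $P(V_1=1)=0.6$. Independently of $V_1$, let $(V_2,V_3)$ be uniform on $\{(1,0),(0,1)\}$. Then for every $\pi$ there is a $b\in\{0.4n,n\}$ with $\max_{\pi'}T_{\pi'}(b)-T_\pi(b)\ge n/20-o(n)$.*

*Proof* Write $q(A)=\sum_{j\in A}q_j$. Up to exchanging candidates 2 and 3, the possible sets are:

| $A$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|
| $f-q$ | 0 | 0.2 | 0 | −0.1 | 0 | −0.4 |
| $f-q/2$ | 0 | 0.4 | 0.25 | 0.35 | 0.5 | 0.3 |

So $f(A)+f(A')\le0.6+q(A)+q(A')/2$ whenever $A\subseteq A'$.

Let $A_g(b)$ be the set of candidates $j$ of patient $g$ with $R_j+k_j\le b$. These sets increase with $b$ and are independent of her labels. Lemma 1 gives $T_\pi(b)=\sum_gEf(A_g(b))$. Moreover,

$$\sum_gEq(A_g(b))\le\sum_jP(V_j=0,\ S_j<b)\le b.$$

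Therefore $T_\pi(0.4n)+T_\pi(n)\le0.6n+0.4n+0.5n=1.5n$.

Listing every patient's candidate 1 first achieves $T(0.4n)\ge0.6n-o(n)$, by the law of large numbers. Listing the pairs $\{2,3\}$ first, patient by patient, achieves $T(n)\ge n-1$. The two gaps thus sum to at least $0.1n-o(n)$. □
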